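# How Many Supply Domains Does Multivoltage Module Assignment Need?

Claude

*Autonomous unpublished manuscript*

Chen, Cong, and Xu assign a low Vdd to the maximum number of operations in a scheduled data flow graph, using an independently switched supply for every functional unit. We determine how much of this optimum survives, in the worst case, when $k$ units must share $g$ switched supplies. Start times are fixed, the units are of one type, and an operation runs entirely at high Vdd in $h$ cycles or entirely at low Vdd in $L>h$ cycles. If $L<3h-2$, as for their multiplier at three of its four low voltages, the surviving fraction is exactly $(g-1)/k$ for every $g<k$. For any fixed delays, it is $\varphi+(1-\varphi)g/k-o(1)$ when $g/\log k\to\infty$, and it tends to zero when $g/\log k\to0$. Here $\varphi=1$ if $h=1$, or if $h=2$ and $L$ is even. Otherwise $\varphi=\mu/(\mu+1)$, where $\mu=\lfloor (L-h)/(2h-2)\rfloor$. Thus logarithmically many supplies guarantee any fixed fraction below $\varphi$, while any fixed fraction above $\varphi$ requires linearly many. The bounds come from explicit designs and use no complexity assumption. They concern the number of low-Vdd operations, not switching activity.

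Categories and Subject Descriptors: B.5.2 [**Register-Transfer-Level Implementation**]: Design Aids—*Optimization*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Functional unit binding, lower bounds, multiple voltage, supply granularity

## 1. INTRODUCTION

Dynamic energy is quadratic in the supply voltage, so an operation with timing slack should run at a lower Vdd. In a datapath with shared functional units (FUs), operations with and without slack take turns on the same hardware. Exploiting all of the slack then calls for supplies that switch during run time. Each independently switched supply needs its own local power network and control signals, so one would like to have few of them.

In Chen et al. [2006a], every FU has such a supply. For two voltages and a given schedule, a min-cost flow maximizes the number of low-Vdd operations and, subject to that, minimizes switching activity. That work proposes the FU as the natural unit of voltage control, but does not examine coarser choices. In Chen et al. [2006b], each FU instead keeps one voltage permanently, and the problem is formulated as an integer program. Component-level header switches were demonstrated in silicon by Putic et al. [2009]. For multiprocessors, Rotem et al. [2009] compared arrangements of clock and voltage domains. The closest worst-case results that we know are those of Pagani and Chen [2013] and Pagani et al. [2015]. They bound the energy of periodic tasks on given voltage islands, each run at a single frequency. We know of no earlier bound on the number of switched supplies needed for operations with fixed start times.

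In this article, we ask how far the architecture of Chen et al. [2006a] can be reduced while keeping its savings. With $g$ supplies and $k$ FUs, there is an obvious strategy. Give private supplies to the $g-1$ most profitable FUs, and hold all the others at high Vdd. This retains a fraction $(g-1)/k$ of the optimum.

We construct designs showing that this strategy cannot be beaten when the high- and low-Vdd delays satisfy $L<3h-2$, even if the grouping and the binding are tailored to the design. For all other fixed delays we find the asymptotically exact trade-off once $g/\log k\to\infty$, with a matching polynomial-time algorithm. For single-cycle units and fixed $L$, we also show that the relative loss is $\Theta(1/g)$ when $2L\log_2k+2\le g\le k/2$, and that avoiding all loss requires $g=k$.

Sections 2 and 3 give the model. Section 4 constructs the worst-case designs, Section 5 presents the matching algorithms, and Section 6 concludes.

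## 2. ARCHITECTURE MODEL

There are $k\ge2$ identical, nonpipelined FUs and two power rails, VddH and VddL. The FUs are partitioned at design time into *domains* of arbitrary sizes. In each control step, a domain is connected to one rail. As in Chen et al. [2006a], changing rails takes no extra cycle, and an operation keeps one voltage throughout its execution.

The only new constraint is therefore that *no domain executes a VddH operation and a VddL operation in the same step*. With $k$ domains of size one, we recover the original architecture.

## 3. POWER MODEL AND PROBLEM FORMULATION

### 3.1 Resource Characterization

An operation takes $h$ cycles at VddH and $L>h$ cycles at VddL. Put $\Delta=L-h$. For $h\ge2$, put $\mu=\lfloor\Delta/(2h-2)\rfloor$. Define

$$
\varphi=\begin{cases}1 & \text{if } h=1, \text{ or if } h=2 \text{ and } L \text{ is even},\\[2pt] \mu/(\mu+1) & \text{otherwise.}\end{cases}
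$$

Table I evaluates $\varphi$ for the resources of Chen et al. [2006a].

**Table I. The Threshold $\varphi$ for VddH = 1.3 V**

| VddL | 1.0 V | 0.8 V | 0.7 V | 0.5 V |
|---|---|---|---|---|
| Adder $(h,L)$ | (1, 2) | (1, 2) | (1, 3) | (1, 4) |
| Adder $\varphi$ | 1 | 1 | 1 | 1 |
| Multiplier $(h,L)$ | (3, 4) | (3, 5) | (3, 5) | (3, 9) |
| Multiplier $\varphi$ | 0 | 0 | 0 | 1/2 |

We measure a solution by its number of VddL operations, which is the primary objective of that work. This is proportional to the dynamic energy saved when all operations switch the same capacitance. We do not model leakage, switch area, or the effect of binding on switching activity.

### 3.2 Problem Formulation

Time points are nonnegative integers, and step $t$ is the interval $[t,t+1)$.

*Inputs.* A data flow graph (DFG) with a fixed start time $a_v$ for each operation $v$, a latency bound, and integers $1\le g\le k$. When all operations use VddH, the schedule is valid and needs at most $k$ FUs.

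Following Chen et al. [2006a], we call $v$ *extendable* if $a_v+L$ is at most the latency bound and at most the start time of every consumer of $v$. Only extendable operations may use VddL. Those that do are *extended*.

*Objective.* Choose at most $g$ domains, a voltage assignment, and a binding that maximize the number of extended operations.

Let $M_g$ denote the optimum. Then $M=M_k$ is the optimum of the original architecture. We study

$$R(g,k)=\inf M_g/M,$$

where the infimum is over all designs on $k$ FUs with $M>0$.

### 3.3 Definitions

A set $S$ of extendable operations is *feasible* if, when exactly these operations are extended, at most $k$ operations are active in every step. Subsets of feasible sets are feasible. If domains are ignored, a set is feasible exactly when it has a binding, by the left-edge algorithm [Hashimoto and Stevens 1971]. The $k$ operation sequences of such a binding are its *tracks*.

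We write $S_t$ for the operations of $S$ that start at time $t$. A nonempty $S_t$ is a *burst*. An FU is *free* at time $t$ if $t$ is not strictly inside one of its operations. It is *idle* in a step if it executes nothing in that step.

## 4. LOWER BOUNDS ON THE NUMBER OF DOMAINS

Every DFG in this section consists of $k$ disjoint chains. Each operation consumes the result of its predecessor in the chain, and all other operands are primary inputs. We call the extendable operations *targets*.

### 4.1 Multicycle Units

Suppose $\varphi<1$. We will divide time into even and odd blocks. A VddH operation preserves block parity, while an extended operation carries its FU from an even block to an odd block. The FU can return only by using idle steps obtained from giving up another extension.

First observe that

$$\mu h+1\le\Delta\le(\mu+1)(2h-2)-1. \tag{1}$$

The right inequality follows from the definition of $\mu$. The left one is clear if $\mu=0$. If $\mu\ge1$ and $h\ge3$, then $\mu(2h-2)\ge\mu h+1$. If $h=2$, then $L$ is odd and $\Delta=2\mu+1$.

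By (1), the integer $L-(\mu+1)(h-1)$ lies between $\mu+2$ and $(\mu+2)(h-1)$. We can therefore choose integers $u_0,\dots,u_{\mu+1}\in[1,h-1]$ with

$$u_0+\dots+u_{\mu+1}+(\mu+1)(h-1)=L. \tag{2}$$

There are at least two of them, and their sum is at most $\Delta+1$. Hence every $u_j\le\Delta$.

Let $p=2\mu+4$. Divide the time points into consecutive blocks $B_0,B_1,\dots$. Block $B_n$ has $h-1$ points if $n$ is odd, and $u_j$ points if $n\equiv2j\pmod p$. Let $\beta_n$ be its first point. For $n\ge2$, define the *slot*

$$I_n=[\beta_n-h,\beta_n).$$

One block has fewer than $h$ points, and two consecutive blocks have at least $h$. Thus $I_n$ starts in $B_{n-2}$, and its end time is in $B_n$. The gap between $I_n$ and $I_{n+2}$ has length $u_j-1<\Delta$ for some $j$.

For $1\le i\le k$, chain $i$ has one operation in each of the slots

$$I_2,I_4,\dots,I_{ip},\qquad I_{(i+1)p-1},I_{(i+1)p+1},\dots,I_{(k+1)p-1}.$$

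The latency bound is the end of the last slot. Let $v_i$ be the operation of chain $i$ in $I_{ip}$. By (2), its successor starts exactly $L$ steps after it starts. All other gaps are shorter than $\Delta$, so the targets are exactly $v_1,\dots,v_k$. Giving each chain its own FU extends all of them, and so $M=k$.

For example, take $(h,L)=(3,5)$, $(u_0,u_1)=(1,2)$, and $k=2$. With targets starred, the start times are $0,4^*,9,12,16$ and $0,4,7,11^*,16$. An FU that extends the first target must take the operation at time 9, because the other FU is busy. It therefore misses the second target.

Call step $\beta_n-1$, which leads from $B_{n-1}$ to $B_n$, *boundary $n$*.

LEMMA 1. *Let $2\le n\le(k+1)p-2$. In every solution, all $k$ FUs are busy at boundary $n$ unless*

$$ip<n<(i+1)p-2 \tag{3}$$

*for some $i$ such that $v_i$ is not extended. In that case exactly one FU is idle. For each $i$, exactly $\mu$ even values of $n$ satisfy (3).*

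PROOF. Boundary $n$ lies in $I_n$ and $I_{n+1}$ and in no other slot. Chain $i$ uses one of these two slots unless (3) holds. If (3) holds, the boundary lies between the original end of $v_i$ and its extended end, which is in $B_{(i+1)p-3}$. Chain $i$ is then active exactly when $v_i$ is extended. The ranges (3) are disjoint for different $i$, and the even values in range $i$ are $ip+2j$ for $1\le j\le\mu$. □

THEOREM 1. *If $\varphi<1$, the design above has $M=k$ and*

$$M_g\le\varphi k+(1-\varphi)(g-1)\qquad\text{for all } g<k.$$

PROOF. Consider a solution that extends $y$ targets. Target $v_i$ is active at boundary $ip-1$. By Lemma 1, all FUs are busy there, and the other $k-1$ active operations are not targets. Hence an FU that extends a target is alone in its domain. Since $g<k$, there are at most $g-1$ such FUs.

It follows that at least $y-(g-1)$ extended targets have an earlier extended target on the same FU. Consider two consecutive extended targets on one FU. The first ends in an odd block, and the second starts in an even block. Every VddH operation between them starts and ends in blocks of the same parity. The FU must therefore be idle at an even-numbered boundary between the two targets.

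Different consecutive pairs give different (FU, boundary) pairs. By Lemma 1, at most $\mu(k-y)$ of these exist. Thus $y-(g-1)\le\mu(k-y)$, which rearranges to the claim. □

### 4.2 Exact Value and Extension for Multiple Vdds

COROLLARY 1. *If $h<L<3h-2$, then $R(g,k)=(g-1)/k$ for all $g<k$.*

*The same value holds with several low rails, each having its own positive saving per operation, if their smallest delay $L$ satisfies $h<L<3h-2$. In this setting $M_g$ denotes the maximum total saving.*

PROOF. Here $\mu=\varphi=0$. In the design above, only targets can use a low rail, and only a rail of delay exactly $L$. The proof of Theorem 1 shows that at most $g-1$ targets do so. With private supplies, all $k$ can use the best such rail.

Conversely, take an optimal solution of any design with private supplies. Keep the $g-1$ FUs with the largest savings, and place the others in one domain at VddH. □

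Corollary 1 applies to the multiplier under both three-Vdd sets evaluated in Chen et al. [2006a]. The proof of Theorem 1 also shows that if every domain has at least two FUs, nothing at all is saved on this design.

### 4.3 A Logarithmic Bound for All Units

THEOREM 2. *For all $h<L$, we have $R(g,k)\le4g/\log_2k$.*

PROOF. Let $r=\lfloor\log_2k\rfloor$. For each $j=0,\dots,r$, partition the $k$ chains into $\lceil k/2^j\rceil\le2k/2^j$ groups of size at most $2^j$. Give each group of each partition its own *stage* of $L+h$ steps, and place the stages consecutively.

Lay out every chain without gaps from time 0, allowing $L$ steps for a target and $h$ steps for any other operation. If a chain belongs to the group of a stage, its operation starting in the first $h$ steps of that stage is a target. Such an operation exists, because earlier targets end within their own stages.

Give all chains the same number of operations, enough to pass the last stage. Each has $r+1$ targets, so all end at the same time. Take this time as the latency bound. Exactly the targets are extendable, and $M=(r+1)k$.

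In every step of a stage of partition $j$, at least $k-2^j$ FUs execute VddH operations. A domain of size $s$ can therefore extend a target in that stage only if $s\le2^j$. It then extends at most $s$ of them, since all targets of the stage are active in its $h$th step. Over all stages, one domain extends at most

$$\sum_{j:\,2^j\ge s}s\cdot\frac{2k}{2^j}\le4k$$

targets. Hence $M_g/M\le4g/(r+1)$. □

### 4.4 Single-Cycle Units

THEOREM 3. *Let $h=1$. Then $R(g,k)<1$ for every $g<k$, and $R(g,k)\le1-1/(8Lg)$ for $g\le k/2$.*

PROOF. For an integer $w\ge1$, divide the chains into $n=\lceil k/w\rceil$ groups of size at most $w$. A chain in group $i$ consists of $i-1$ targets, one nontarget, and $n-i+1$ further targets. Lay it out without gaps, allowing $L$ steps per target. The latency bound is $nL+1$, and $M=nk$. At most $w$ nontargets are active in any step.

Suppose a solution leaves $\ell$ targets at VddH. Call a pair (FU, step) *lost* if the FU is idle or executes such a target in that step. The number of lost pairs is

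$$k(nL+1)-k-L(nk-\ell)=L\ell.$$

All $k$ final operations start at time $(n-1)L+1$, so every FU is free then. This time is not a multiple of $L$. Hence every FU either executes a nontarget or belongs to a lost pair.

Consider a domain of size $s$. If one of its members executes a nontarget, the domain uses VddH in that step, which gives at least $s-w$ lost pairs. Otherwise each of its $s$ members belongs to a lost pair. Summing over the domains gives $L\ell\ge k-gw$.

For $w=1$ and $g<k$, this gives $\ell>0$. For $g\le k/2$, take $w=\lfloor k/(2g)\rfloor$. Then $n\le4g$ and $\ell\ge k/(2L)$, so $\ell/M\ge1/(8Lg)$. □

## 5. VOLTAGE ASSIGNMENT AND BINDING WITH FEW DOMAINS

The algorithms in this section start from a feasible set $S$, such as an optimal set for private supplies, and extend a subset of it. Dependencies and latency are then respected automatically. For fixed delays and accuracy, each algorithm takes time polynomial in the numbers of operations, FUs, and control steps.

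### 5.1 Single-Cycle Units

THEOREM 4. *If $h=1$ and $2L\log_2k+2\le g\le k$, then $R(g,k)\ge1-8L(L+1)/g$.*

PROOF. We may assume $g>8L(L+1)$. Let $|S|=M$, and let $s=2^b$ be the least power of two that is at least $2k/g$. Then $s<4k/g$ and $(L+1)s\le k/2$.

Form $L$ *kits*, each consisting of domains of sizes $1,2,\dots,2^{b-1}$. Divide the other FUs into *large* domains of size $s$ and at most one smaller domain, which stays at VddH. There are at most $Lb+k/s+1\le g$ domains. Fewer than $(L+1)s$ FUs lie outside the large domains.

Process time in increasing order. At time $t$, write $|S_t|=qs+r$ with $0\le r<s$. Kit $t\bmod L$ is free, and we extend $r$ operations on it using the binary expansion of $r$. We also fill $q$ free large domains with extended operations, or all free large domains if fewer than $q$ exist. The other operations starting at $t$ take the remaining free FUs at VddH. Enough FUs remain because subsets of $S$ are feasible.

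If an operation of $S_t$ stays at VddH, all large domains execute extended operations in step $t$. Fewer than $(L+1)s$ operations can then use VddH in that step, and at least $k/2$ extended operations are active. There are at most $2LM/k$ such steps. The total loss is at most $2L(L+1)sM/k\le8L(L+1)M/g$. □

### 5.2 Bursts of Comparable Size

For multicycle units, we first treat the case in which burst sizes differ by a bounded factor.

LEMMA 2. *Let $h\ge2$, $0<\varepsilon\le1/2$, and $K\ge1$. Let $S$ be feasible, with all burst sizes in $[x,X]$, where $X$ is an integer and $0<x\le X\le Kx$. Then at least $(\varphi-2\varepsilon)|S|$ operations can be extended on a pool of at most $L^2X/\varepsilon$ FUs, while all other FUs stay at VddH. The pool consists of at most $C_1$ domains, where $C_1$ depends only on $L$, $K$, and $\varepsilon$.*

PROOF. If $\varphi=0$, use the empty pool. Two cases remain.

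**Case 1: $0<\varphi<1$.** Here $1\le\mu\le(L-2)/2$. We alternate between extending operations and using the idle steps of forgone extensions to reposition the pool.

*Groups.* Fix tracks for $S$, and let $W=(2L+2)X/\varepsilon$. Scan the bursts in time order, forming *work groups* and *rest groups* alternately and beginning with a work group. Close a work group as soon as it has at least $\mu W$ operations. Close a rest group as soon as it has at least $W+(2L+1)X$. The last group may be incomplete.

A rest group has fewer than $(1+\varepsilon)W$ operations and follows a complete work group. The work groups therefore contain a fraction at least $\mu/(\mu+1+\varepsilon)\ge\varphi-\varepsilon$ of $S$. Each has fewer than $\mu W+X\le L^2X/\varepsilon$ operations, and hence at most $N=\lceil L^2K/\varepsilon\rceil$ bursts.

*Bundles.* For each work group, classify the tracks that carry its operations by the set of its bursts in which they participate. There are at most $2^N$ classes. Let $s=1+\lfloor\varepsilon x/2^N\rfloor$. Cut each class into *bundles* of $s$ tracks, leaving at most $s-1$ tracks over. Extend exactly those operations of the work group that lie on bundled tracks.

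Each burst loses at most $2^N(s-1)\le\varepsilon x$ operations. In total, we extend at least $(1-\varepsilon)(\varphi-\varepsilon)|S|\ge(\varphi-2\varepsilon)|S|$ operations.

The pool consists of domains of size $s$, as many as the largest number of bundles in a work group. It has at most $\min(k,L^2X/\varepsilon)$ FUs and at most $N2^N/\varepsilon$ domains. Suppose that, throughout the execution of each work group, each bundle is occupied by the FUs of one domain. Members of a domain then start and finish their extended operations together, and the domain constraint holds.

We can arrange this for the first work group by the initial assignment of FUs to tracks. It remains to rearrange the FUs during each rest group that precedes another work group.

*Windows.* Let $t_0$ be the last start time of the preceding work group, and let $t_1$ be the first start time of the next. No extended operation is active between $t_0+L$ and $t_1$. In this interval, every FU is free at one of any $h$ consecutive time points.

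Ignore the first $L$ and last $L$ bursts of the rest group. At least $W+X$ operations remain. Each such operation $v$ gives its track a *window* $[a_v+h,a_v+L]$ inside $(t_0+L,t_1)$. The FU on that track is free at every point of the window. Windows on the same track are disjoint.

Call the bundled tracks of the next work group *destinations*. Assign a different domain to each bundle, so that each destination must receive a specified FU and these FUs are distinct. There are fewer than $\mu W+X\le\mu(W+X)$ destinations.

If a destination has windows of its own, assign it to its last window, where it will be handled last. Assign the other destinations to windows arbitrarily, with at most $\mu$ destinations per window in all.

*Exchanges.* Two FUs that are free at the same time may exchange tracks, each taking over the other's remaining operations. Exchanges at one time point are performed in sequence, before operations start. A window on track $z$ handles a destination $d$, with specified FU $f$, as follows.

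1. *Fetch.* Wait until $f$ is free, and exchange it with the FU on $z$.
2. *Deliver.* Wait until the FU on $d$ is free, and exchange it with $f$.

Exchanging an FU with itself does nothing. Each wait lasts at most $h-1$ steps. Since $2\mu(h-1)\le\Delta$, the window has time for all its destinations.

Overlapping windows do not interfere. An FU can be removed from a track in only three ways: it is fetched, a window on that track makes an exchange, or a delivery is made to that track. Now $f$ is fetched only once. While $f$ waits on $z$, no other window on $z$ is open, and only a window on $z$ can deliver to $z$. After $f$ reaches $d$, no window on $d$ makes another exchange, and there is no second delivery to $d$. Thus every destination holds its specified FU at time $t_1$.

**Case 2: $h=2$ and $L$ is even.** Let $Q=LX$ and $s=1+\lfloor\varepsilon x\rfloor$. Take a pool of $\min(k,2Q)$ FUs, divided into at most $2LK/\varepsilon+1$ domains of size at most $s$.

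We bind in time order, and always start extended operations on all members of a domain together. At time $t$, the *side* of an FU is the parity of the first time $t'\ge t$ at which it is free. Starting an operation preserves the side, and idling for one step changes it. We maintain two invariants.

(a) At most one pool domain is split between the sides.

(b) A side that contains a nonpool FU contains at least $Q$ pool FUs.

Both hold at time 0, when all FUs are on one side.

At time $t$, all free FUs are on side $t\bmod2$. Any other FU on this side is executing an extended operation, and there are at most $(L-1)X$ of these. Since subsets of $S$ are feasible, there are enough free FUs for all operations starting at $t$.

At least $|S_t|$ pool FUs are free. Indeed, if this side contains a nonpool FU, (b) gives at least $Q-(L-1)X=X$ free pool FUs. Otherwise every free FU is in the pool.

By (a), all but at most $s-1$ free pool FUs belong to entirely free domains. Fill these domains with extended operations of $S_t$, stopping when no domain remains or the next one is too large. At most $s-1\le\varepsilon x$ operations of the burst stay at VddH.

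Next, choose the FUs that will idle. Move unassigned free FUs to the other side, one at a time, until their number equals the number of unassigned operations starting at $t$. Use the following rule.

- If the current side has a nonpool FU and exactly $Q$ pool FUs, move a nonpool FU. The other side also has $Q$ pool FUs, so (b) is preserved.
- Otherwise move a pool FU, taking it from the split domain if there is one. This preserves (a) and (b).

The required FU is always available. Nonpool FUs and members of the split domain execute no extended operation, so those on the current side are free and unassigned. In the second rule, either the side has only pool FUs, or it has more than $Q$ pool FUs, of which at most $LX=Q$ execute extended operations.

Finally, bind the remaining operations that start at $t$ at VddH. Over all times, at least $(1-\varepsilon)|S|$ operations are extended. □

### 5.3 Bursts of Arbitrary Size

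We will serve small bursts first and freeze the binding of their pool. The next lemma limits the damage to larger bursts.

LEMMA 3. *Let $S$ be feasible on $k$ FUs. Partition the operations into sets $P$ and $P'$ that, at VddH, fit on $q$ and $k-q$ FUs respectively. Then some $S'\subseteq S\cap P'$ is feasible for $P'$ on $k-q$ FUs and has $|S'_t|=\max(|S_t|-q,0)$ for every $t$.*

PROOF. At most $q$ operations of $P$ start at any one time. Obtain $S'_t$ by removing $\min(q,|S_t|)$ operations from $S_t$, including all those in $P$.

Consider a step. If no operation of $S'$ is in its last $\Delta$ steps, the active operations of $P'$ are the same as at VddH. There are at most $k-q$ of them.

Otherwise some operation of some $S'_t$ is in its last $\Delta$ steps. The $q$ operations removed from $S_t$ were active in this step under $S$. Each is now either absent or finished, and no operation has become newly active. Again at most $k-q$ operations are active. □

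THEOREM 5. *For all $h<L$ and $\delta>0$, there is a constant $C=C(h,L,\delta)$ such that, whenever $C\log_2k\le g\le k$,*

$$\varphi+(1-\varphi)\frac gk-\delta\ \le\ R(g,k)\ \le\ \varphi+(1-\varphi)\frac gk .$$

PROOF. The right inequality is trivial if $\varphi=1$ or $g=k$, and otherwise follows from Theorem 1. For $h=1$, the left inequality follows from Theorem 4. Let $h\ge2$ and $\varepsilon=\min(\delta/5,1/2)$.

We first retain a fraction $\varphi-4\varepsilon$ of any feasible set $S$ with $O(\log k)$ domains. We separate the burst sizes by the shifting technique of Hochbaum and Maass [1985].

Put $\Lambda=\lceil2L^2/\varepsilon^2\rceil$ and $J=\lceil1/\varepsilon\rceil$. The *level* of burst $S_t$ is $\lfloor\log_\Lambda|S_t|\rfloor$. Some residue class of levels modulo $J$ contains at most $\varepsilon|S|$ operations. Leave these at VddH.

The other levels in $\{0,\dots,\lfloor\log_\Lambda k\rfloor\}$ form at most $1+\log_2k$ maximal runs, which we call *bands*. If band $i$ runs from level $j$ to level $j'$, put $x_i=\Lambda^j$ and $X_i=\Lambda^{j'+1}$. Its burst sizes lie in $[x_i,X_i]$, and

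$$X_i\le\Lambda^Jx_i,\qquad x_{i+1}=\Lambda X_i.$$

Process the bands in increasing order. For each, we obtain a pool from Lemma 2, freeze all operations bound to it, and remove these FUs and operations. What remains fits on the remaining FUs at VddH. No FUs have been removed before the first band. Before any later band $i$, the number removed is

$$q\le\frac{L^2}{\varepsilon}\sum_{i'<i}X_{i'}\le\frac{2L^2X_{i-1}}{\varepsilon}\le\varepsilon x_i.$$

Apply Lemma 3 to the part of $S$ in band $i$, with $P$ the frozen operations. Each burst keeps at least a fraction $1-\varepsilon$ of its operations, and the resulting set is feasible on the remaining FUs. Lemma 2 now applies with $x=x_i/2$, $X=X_i$, and $K=2\Lambda^J$, and supplies the next pool.

After the last band, put all remaining FUs in one domain at VddH. We have extended at least $(1-\varepsilon)^2\max(\varphi-2\varepsilon,0)|S|\ge(\varphi-4\varepsilon)|S|$ operations. The number of domains is at most

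$$g_0=\lfloor C_1(1+\log_2k)\rfloor+1.$$

Now choose $C$ so that $g\ge C\log_2k$ implies $g_0\le\varepsilon g$. Take $|S|=M$ and fix its tracks. Give private domains to the $g-g_0$ tracks with the most operations of $S$. They hold a fraction $\theta\ge(g-g_0)/k\ge g/k-\varepsilon$ of $S$. Apply the construction above to the other tracks, using at most $g_0$ further domains. The fraction retained is at least

$$\theta+(1-\theta)(\varphi-4\varepsilon)\ \ge\ \varphi+(1-\varphi)\frac gk-5\varepsilon. \qquad\square$$

For fixed delays, Theorems 1, 2, and 5 determine the order of the number of domains needed to guarantee a fixed fraction $\alpha$ of $M$. It is $\Theta(\log k)$ for $0<\alpha<\varphi$, and $\Theta(k)$ for $\varphi<\alpha\le1$.

## 6. CONCLUSIONS AND FUTURE WORK

We determined how far the number of switched supplies in the architecture of Chen et al. [2006a] can be reduced, in the worst case over fixed schedules. The resources of that work fall into three classes.

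- **Adders** retain any fixed fraction below one with $O(\log k)$ domains, although the exact optimum needs $k$.
- **Multipliers at 0.5 V** retain any fixed fraction below one half with $O(\log k)$ domains, and need $\Omega(k)$ domains for any fixed fraction above one half.
- **Multipliers at 1.0, 0.8, or 0.7 V** retain exactly $(g-1)/k$ for $g<k$, so no form of sharing improves on the obvious strategy.

For $0<\varphi<1$, our constant in Theorem 5 is doubly exponential in a polynomial of $1/\delta$. That algorithm locates the threshold but is not practical, and a polynomial constant would be useful. It also remains open how the trade-off changes when operations may be rescheduled, or when switching activity must stay close to its optimum.
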